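# A Spectral Dichotomy for Temporal Logic Control of Linear Gaussian Systems with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear systems with Gaussian noise are the basic test case for the formal synthesis of stochastic controllers. We ask when their optimal probability of satisfying an infinite-horizon specification can be computed. We consider discrete-time systems with algebraic coefficients, non-degenerate noise, a compact semialgebraic input set and semisimple unstable eigenvalues. Specifications are linear temporal logic formulas over semialgebraic regions, which may be unbounded. Firstly, we prove that if no eigenvalue lies on the unit circle, then every formula is decided within a computable horizon, up to any prescribed error probability and under all strategies at once. The optimal probability and near-optimal strategies can then be computed to any precision, in every dimension. Secondly, we show that admitting any one conjugate pair of eigenvalues on the unit circle, with Jordan blocks, makes approximation impossible. Finally, we show that exact comparison with a probability threshold is undecidable even for a stable system without inputs.

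## I. Introduction

A verification method for a safety-critical system should be able to give two answers. It should return a controller when the specification can be met, and it should report when the specification cannot be met. Without the second answer, a designer cannot tell an infeasible task from an abstraction that is too coarse.

Haesaert and Soudjani [1] posed this two-sided problem for stochastic systems on continuous spaces. They gave a sound solution for co-safe formulas by robust dynamic programming, and worked it out for linear Gaussian systems. Their lower bound loses a probability deviation $\delta$ at each transition. Their upper bound adds $\delta$ at each transition, so for $\delta>0$ it equals one after $\lceil1/\delta\rceil$ iterations. In this work, we ask whether any method can close this gap for linear systems.

Over bounded horizons, convergent abstractions are available [2], [3]. Over infinite horizons, convergence results need structural information, such as the absence of absorbing sets [4] or decisiveness [5], or they hold up to a perturbation of the model [6]. For linear systems without inputs, [7] characterises almost sure reachability of bounded neighbourhoods of the origin. None of these results computes the optimal probability when the state escapes to infinity while its labels keep changing. This is the usual behaviour of an unstable system with bounded inputs.

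Without noise, such behaviour leads to number-theoretic obstacles. Reachability with polytopic inputs is at least as hard as the Skolem and positivity problems for linear recurrences [8]. For diagonalisable systems without inputs, [9] decides prefix-independent $\omega$-regular properties. It uses words generated by torus rotations and Semënov's theory of almost periodic words [10]. Related results treat robust safety [11] and perturbed toric words [12].

Noise can make the long-run statistics of a system on a compact space computable [13]. On the other hand, nonlinear systems on unbounded spaces can simulate Turing machines despite small perturbations [14], and reach-avoid problems are undecidable for deterministic multi-mode systems [15].

We obtain three results. They concern non-degenerate Gaussian noise, compact semialgebraic input sets, semialgebraic regions and semisimple unstable eigenvalues.

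1. If no eigenvalue has modulus one, the two-sided problem can be solved to any tolerance for all of linear temporal logic (LTL). Neither stability nor bounded regions are needed (Thms. 1 and 2).
2. For every algebraic $\lambda$ of modulus one, there is a system with spectrum $\{\lambda,\bar\lambda\}$ for which optimal probabilities near zero and near one cannot be told apart (Thm. 3).
3. With zero tolerance, the problem is undecidable for a stable system without inputs (Thm. 4).

The first result is the core of the paper. It builds on the separation of rotation and scaling in [9], [11]. The new difficulty is feedback. The controller influences the direction of escape at every scale, and noise keeps affecting the labels with probabilities that are not bounded away from zero.

Sec. II states the problem. Sec. III describes the labels at large times, and Sec. IV derives the computable horizon. Sec. V contains the impossibility results. Most proofs are in the appendix.

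## II. Linear models and specifications

### A. Models: linear Gaussian control systems

We study the model $\mathbf M$ given by
$$x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb U,\tag{1}$$
with a given initial state $x_0$ and independent standard Gaussian vectors $w_t$. All data are real algebraic numbers, including the coefficients that define semialgebraic sets. We assume throughout:

- **A1.** $B_w$ has rank $n$.
- **A2.** $\mathbb U$ is non-empty, compact and semialgebraic.
- **A3.** Every eigenvalue of $A$ with modulus greater than one is semisimple.

The model is *hyperbolic* if no eigenvalue of $A$ has modulus one. Hyperbolic matrices with distinct eigenvalues satisfy A3 and form an open set of full measure.

A *control strategy* $\mathbf C$ is an input process adapted to a filtration $(\mathcal F_t)$, where $w_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. This allows memory and randomisation, and includes the strategies of [1].

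### B. Specifications: LTL over semialgebraic regions

A labelling $\mathsf L:\mathbb R^n\to2^{\mathsf{AP}}$ with semialgebraic level sets maps an execution to a word $\boldsymbol\omega$. A linear output map can be absorbed into $\mathsf L$.

An LTL formula $\psi$ can be translated into a deterministic parity automaton [16], with locations $Q$, initial location $q_{-1}$, transition map $\tau$ and priorities $\pi:Q\to\mathbb N$. Put $q_t=\tau(q_{t-1},\mathsf L(x_t))$. Then $\boldsymbol\omega\vDash\psi$ if and only if $\limsup_t\pi(q_t)$ is even. The optimal satisfaction probability is
$$\mathcal S^*:=\sup_{\mathbf C}\mathbb P_{\mathbf C}(\boldsymbol\omega\vDash\psi).$$

**Problem statement.**

**Problem 1.** Given $\mathbf M$, $\mathsf L$, $\psi$, a rational $p$ and a rational tolerance $\eta>0$, either find a strategy with $\mathbb P_{\mathbf C}(\boldsymbol\omega\vDash\psi)\ge p-\eta$, or establish that no strategy achieves probability $p$.

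For $\eta=0$ and co-safe $\psi$, this is the problem posed in [1].

**Conventions.** First-order sentences over the ordered real field are decidable, and first-order definable sets are effectively semialgebraic [17]. The symbols $C$ and $c$ denote computable positive constants that may change from line to line. They never depend on the strategy or on time.

## III. Labels at large times

In Secs. III and IV the model is hyperbolic. By A3, an algebraic change of coordinates gives $x=(x^u,x^s)\in E_u\times E_s$ and $A=\operatorname{diag}(A_u,A_s)$, where $A_s$ is stable and
$$A_u=\Delta\Omega=\Omega\Delta .$$
Here $\Omega$ is orthogonal and $\Delta$ is diagonal with entries greater than one. Either subspace may be trivial.

**Direction of escape.** Let $\Pi_u$ be the projection onto $E_u$. The sequence $z_t:=A_u^{-t}x_t^u$ converges almost surely, and its limit $z$ satisfies
$$z=z_t+A_u^{-t}\xi_t,\qquad \xi_t:=\sum_{j\ge0}A_u^{-j-1}\Pi_u(Bu_{t+j}+B_ww_{t+j}).\tag{2}$$
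Under feedback, we cannot rely on $z$ having a density. The next lemma takes the place of one. For a polynomial $P$, let $\|P\|$ be the maximum of $|P|$ on the unit ball, and let $P^{\rm top}$ be its homogeneous part of highest degree.

**Lemma 1 (Anti-concentration under feedback).** For every $d$ there are $C,c$ such that
$$\mathbb P_{\mathbf C}\big(|P(z)|<\kappa\|P^{\rm top}\|\big)\le C\exp\big(-c\sqrt{\log(1/\kappa)}\big)$$
for all strategies, all $\kappa\in(0,1)$ and all non-zero polynomials $P$ on $E_u$ of degree at most $d$.

**Leading parts.** Choose non-zero polynomials $P_1,\dots,P_l$ whose signs determine $\mathsf L$. For $t\ge1$, the sign vector $s_t:=(\operatorname{sgn}P_i(x_t))_i$ almost surely lies in $\Lambda:=\{-,+\}^l$. We let the automaton read elements of $\Lambda$, giving an arbitrary label to any sign vector that never occurs.

Grouping monomials by growth rate gives a finite sum
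$$P_i(\Delta^t\xi,\chi)=\sum_\varrho\varrho^tP_{i,\varrho}(\xi,\chi).$$
Let $\varrho_i$ be the largest rate with $F_i:=P_{i,\varrho_i}\ne0$, and put $F=(F_1,\dots,F_l)$.

**Lemma 2.** Given $\eta>0$, one can compute $N_0\ge1$ such that, under every strategy and with probability at least $1-\eta$,
$$s_t=\operatorname{sgn}F(\Omega^tz,x_t^s)\in\Lambda\qquad\text{for all }t\ge N_0.\tag{3}$$

**Definition 1 (Menus).** The *menu* at $\xi\in E_u$ is
$$\Gamma(\xi):=\{\operatorname{sgn}F(\xi,\chi):\chi\in E_s\}\cap\Lambda .$$
The *menu word* of $\xi$ is $\sigma(\xi):=\Gamma(\xi),\Gamma(\Omega\xi),\Gamma(\Omega^2\xi),\dots$

By (3), the unstable part eventually fixes a sequence of menus, and the stable part selects one sign vector from each.

**Example 1.** Let $A_u$ be twice a planar rotation, let $E_s=\mathbb R$, and let $P_1=\xi_1\chi^2+\xi_2+\chi$. Then $F_1=\xi_1\chi^2+\xi_2$. The menu is $\{+\}$ in the first open quadrant, $\{-\}$ in the third, and $\{-,+\}$ in the other two. Near the axes, one of two available signs can be arbitrarily unlikely.

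## IV. A computable horizon for LTL properties

### A. Certificates

We first introduce two tools. A *word* is now a finite sequence of non-empty subsets of $\Lambda$, and a *factor* is a block of consecutive letters.

**Transition monoid.** Let $\mathbb S$ be the finite monoid of subsets of $Q\times\{0,\dots,\max\pi\}\times Q$ in which every location has an outgoing triple. The product combines $(q,k,q')$ and $(q',k',q'')$ into $(q,\max(k,k'),q'')$.

For a word $\mathsf v$, let $\phi(\mathsf v)$ contain $(q,k,q')$ if some choice of one sign vector from each letter drives the automaton from $q$ to $q'$, with $k$ the largest priority entered. Then $\phi$ is a morphism into $\mathbb S$.

**Factors of menu words.** Call a point of $E_u$ *generic* if no non-zero polynomial with algebraic coefficients vanishes there. A generic point is not on the boundary of any semialgebraic set. Its menu is non-empty, and its image under $\Omega$ is generic.

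The closure $\mathbb T$ of $\{\Omega^t:t\in\mathbb N\}$ is a compact group, and it is a computable semialgebraic set [11, Lem. 6]. Let $U_{\mathsf v}$ be the interior of $\{\xi:\sigma(\xi)\text{ begins with }\mathsf v\}$. For generic $\xi$, density of the powers of $\Omega$ in $\mathbb T$ gives
$$\mathsf v\text{ is a factor of }\sigma(\xi)\iff\xi\in\mathbb TU_{\mathsf v}.\tag{4}$$

**Definition 2 (Certificate).** A certificate consists of a rational open ball $O\subseteq E_u$, a rational $\epsilon>0$, an integer $H$, a non-empty word $\mathsf a$, a word $\mathsf b$ beginning with $\mathsf a$, and rational points $\chi_{j,s}\in E_s$ for $0\le j<|\mathsf b|$ and $s\in\mathsf b_j$. We require:

- **C1.** Every word $\mathsf v$ of length $2H$ with $O\cap\mathbb TU_{\mathsf v}\ne\emptyset$ contains $\mathsf a$ within its first $H$ letters. If it begins with $\mathsf a$, then $\phi(\mathsf v)\mathbb S=\phi(\mathsf a)\mathbb S$.
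- **C2.** The menu word $\sigma(R\xi)$ begins with $\mathsf{ba}$ for all $\xi\in O$ and $R\in\mathbb T$ with $\|R-\mathbb I\|<\epsilon$.
- **C3.** For the same $\xi$ and $R$, we have $\operatorname{sgn}F(\Omega^jR\xi,\chi)=s$ whenever $|\chi-\chi_{j,s}|<\epsilon$.

These conditions are decidable, so the certificates can be enumerated.

**Lemma 3.** Every generic point lies in the ball of some certificate.

A *plan* for a certificate assigns to each $q\in Q$ sign vectors $\bar s_j(q)\in\mathsf b_j$, for $0\le j<|\mathsf b|$. The plan is *realised at time* $t\ge1$ if
$$\|\Omega^t-\mathbb I\|<\epsilon\quad\text{and}\quad|x^s_{t+j}-\chi_{j,\bar s_j(q_{t-1})}|<\epsilon\quad\text{for }0\le j<|\mathsf b|.$$
This event does not refer to $z$, which depends on the whole future.

**Lemma 4.** For every certificate one can compute a plan with the following property. Consider an execution on which $z\in O$ is generic and (3) holds. If the plan is realised at a time $t\ge N_0$, then there is a number $k^*$ such that

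1. no priority from time $t+|\mathsf b|$ onwards exceeds $k^*$, and
2. every realisation at a time $t'\ge t+|\mathsf{ba}|$ produces priority $k^*$ during $[t',t'+|\mathsf b|)$.

The noise realises every plan, whatever the controller does.

**Lemma 5.** Given a certificate, a plan, a time $t_0\ge1$ and $\eta>0$, one can compute $t_1$ such that, under every strategy, the plan is realised at some time in $[t_0,t_1]$ with probability at least $1-\eta$. In particular, it is almost surely realised infinitely often.

### B. Solution of the control problem

**Theorem 1 (Computable horizon).** Given a hyperbolic model satisfying A1–A3, a semialgebraic labelling, a deterministic parity automaton and a rational $\eta>0$, one can compute $N\le N'$ such that
$$\sup_{\mathbf C}\ \mathbb P_{\mathbf C}\Big(\limsup_{t\to\infty}\pi(q_t)\ne\max_{N\le t\le N'}\pi(q_t)\Big)\le\eta .$$

*Proof.* We obtain the bound $5\eta$, which suffices. Enumerate the non-zero polynomials $G_1,G_2,\dots$ on $E_u$ with algebraic coefficients. By Lem. 1, compute rationals $\kappa_j>0$ with $\mathbb P_{\mathbf C}(|G_j(z)|<\kappa_j)\le\eta2^{-j}$ for all $\mathbf C$. Since $\mathbb E|z|\le C$, we can also compute a rational $r$ with $\mathbb P_{\mathbf C}(|z|>r)\le\eta$. Put
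$$K_J:=\{\xi\in E_u:\ |\xi|\le r,\ |G_j(\xi)|\ge\kappa_j\text{ for }j\le J\}.$$
These compact sets decrease to a set of generic points, which contains $z$ with probability at least $1-2\eta$.

Let $O_1,O_2,\dots$ be the balls of the enumerated certificates. By Lem. 3 and compactness, $K_J\subseteq O_1\cup\dots\cup O_J$ for some $J$. This inclusion is decidable, so a search finds such a $J$.

Take $N_0$ from Lem. 2 and the plans of these $J$ certificates from Lem. 4. By Lem. 5, compute $N$ such that, with probability at least $1-\eta$, each plan is realised at some $t\ge N_0$ with $t+|\mathsf{ba}|\le N$. Likewise, compute $N'$ such that, with probability at least $1-\eta$, each is realised at some $t'\ge N$ with $t'+|\mathsf b|\le N'$.

Outside an event of probability $5\eta$, all these properties hold and every plan is realised infinitely often. Apply Lem. 4 to a certificate whose ball contains $z$. Both quantities in the theorem equal $k^*$. ∎

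Thus an infinite-horizon formula can be replaced by one bounded-horizon event, with an error that is uniform over strategies.

**Theorem 2 (Two-sided synthesis).** Given a hyperbolic model satisfying A1–A3, a semialgebraic labelling, an LTL formula $\psi$ and a rational $\eta>0$, one can compute a rational $\underline{\mathcal S}$ and a strategy $\mathbf C$ with
$$\underline{\mathcal S}\le\mathbb P_{\mathbf C}(\boldsymbol\omega\vDash\psi)\le\mathcal S^*\le\underline{\mathcal S}+\eta .$$
The strategy uses a finite look-up table for finitely many steps and a constant input afterwards.

This solves Prob. 1: report infeasibility if $\underline{\mathcal S}+\eta<p$, and return $\mathbf C$ otherwise.

**Remark 1.** The same statement with $B=B_w=0$ would decide the Skolem and positivity problems for simple linear recurrences of every order, because rescaling makes a matrix hyperbolic without changing any sign. With noise, Lem. 1 supplies the separation from zero that these problems lack. We claim no complexity bound, and $N'$ may be very large.

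## V. Limits of computability

Both results of this section use two-counter machines [18]. A configuration is a vector $\kappa\in\mathbb N^3$, listing a location, numbered from 1, and two counters. An instruction specifies a source location, tests each counter for being zero or positive, and adds a vector $D\in\mathbb Z^3$. Counters change by at most one, and only positive counters are decremented. Machines may be nondeterministic, and some locations are accepting.

### A. Eigenvalues on the unit circle

Identify $\mathbb C$ with $\mathbb R^2$. For algebraic $\lambda$ with $|\lambda|=1$, let $\mathbf M_\lambda$ be the model
$$\mathbf p_{t+1}=\lambda(\mathbf p_t+\mathbf v_t)+w^p_t,\qquad\mathbf v_{t+1}=\lambda\mathbf v_t+u_t+w^v_t,\tag{5}$$
with $\mathbf p_t,\mathbf v_t\in\mathbb C^{16}$ and $\mathbb U=[-1,1]^{32}$. It satisfies A1–A3 and has spectrum $\{\lambda,\bar\lambda\}$. For $\lambda=1$ it is a double integrator.

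**Proposition 1.** For every two-counter machine there are finite unions of rational polyhedra $\mathsf{goal}\subseteq\mathsf{safe}$ with the following property. Given $\eta>0$ and a configuration $\kappa_0$ with exactly one successor, one can compute an integer initial state of $\mathbf M_\lambda$ such that:

1. For every infinite computation from $\kappa_0$, some strategy achieves the following with probability at least $1-\eta$. The execution stays in $\mathsf{safe}$, and visits $\mathsf{goal}$ at least once for each step between two accepting locations.
2. Under every strategy, the following implications hold with probability at least $1-\eta$.
   - If $\mathsf{safe}\,\mathsf U\,\mathsf{goal}$ holds, an accepting location is reachable from $\kappa_0$.
   - If $\Box\mathsf{safe}$ holds, there is an infinite computation from $\kappa_0$.
   - If $\Box\mathsf{safe}\wedge\Box\Diamond\mathsf{goal}$ holds, some computation from $\kappa_0$ is accepting infinitely often.

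**Theorem 3.** For every $\mathbf M_\lambda$ there are fixed unbounded polyhedral regions such that the following holds for every rational $\eta\in(0,\frac12)$. Given an integer initial state, distinguishing $\mathcal S^*\ge1-\eta$ from $\mathcal S^*\le\eta$ is

- $\Sigma^0_1$-hard for $\mathsf{safe}\,\mathsf U\,\mathsf{goal}$,
- $\Pi^0_1$-hard for $\Box\mathsf{safe}$, and
- $\Sigma^1_1$-hard for $\Box\mathsf{safe}\wedge\Box\Diamond\mathsf{goal}$.

*Proof.* Apply Prop. 1 to the disjoint union of three machines, each with a forced first step. The first is deterministic and universal, and its only accepting location is the halting location, which loops. The second is deterministic and universal, and has no instruction at its halting location. These give the first two claims.

The third machine receives an index of a primitive recursive subtree of $\mathbb N^*$ and guesses a branch. After each verified node it passes two consecutive accepting locations. Existence of an infinite branch is $\Sigma^1_1$-complete [19]. ∎

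For these models, no algorithm produces upper bounds converging to the reach-avoid value, since non-halting would then be recursively enumerable. For the third formula, no algorithm produces any sequence converging to $\mathcal S^*$, since a $\Sigma^1_1$-complete set would then be arithmetical.

Thms. 2 and 3 combine as follows.

**Corollary 1 (Spectral dichotomy).** Let $\Theta$ be a set of algebraic numbers closed under complex conjugation. Prob. 1 is algorithmically solvable for the class of all models satisfying A1–A3 with spectrum in $\Theta$ if and only if $\Theta$ does not meet the unit circle.

### B. Exact thresholds

The tolerance in Thm. 2 cannot be removed.

**Theorem 4.** There is a fixed model with $n=16$, $A^2=0$, $B=0$, $B_w=\mathbb I$ and $x_0=0$ for which the following is undecidable: given semialgebraic regions $\mathsf{safe}$ and $\mathsf{goal}$, is $\mathbb P(\boldsymbol\omega\vDash\mathsf{safe}\,\mathsf U\,\mathsf{goal})\ge\frac13$?

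The proof stores the counters in Fourier indices, which rotation-invariant noise damps but does not mix. Signed weights are turned into probabilities by adding a constant, as in Turakainen's construction for probabilistic automata [20].

## VI. Conclusions and future work

Under A1–A3, hyperbolicity is the exact condition on the spectrum that makes two-sided temporal logic control possible to every tolerance. The dichotomy concerns classes of models. It does not settle individual marginally stable models, such as the two case studies of [1]. Unstable Jordan blocks, degenerate noise and the size of the horizon are also left open.

## Appendix: Proofs

### A. Proof of Lemma 1

We show that the noise has a fixed chance of moving $z$ away from the zeros of $P$ at every scale. This resembles decay estimates for self-similar measures [21]. We may assume $E_u\ne\{0\}$.

By equivalence of norms, there is $C_d\ge1$ such that every polynomial $G$ of degree at most $d$ satisfies $\|G^{\rm top}\|\le C_d\|G\|$, and $|\nabla G|\le C_d\|G\|$ on the ball of radius 2.

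Fix an integer $k\ge1$ and split $\xi_t$ in (2) into three terms:

- the contribution of the inputs, whose norm is at most a constant $b$ by A2;
- the contribution $\gamma_t$ of $w_t,\dots,w_{t+k-1}$; and
- the remaining noise $r_t$, with $\mathbb E|r_t|\le Ce^{-ck}$.

The vector $\gamma_t$ is centred Gaussian and independent of $\mathcal F_t$. By A1, its covariance lies between two positive definite matrices that do not depend on $k$.

Put $R=2C_d(b+2)$ and $G_t(\xi)=P(z_t+A_u^{-t}\xi)$. Let $\xi_t^*$ be the lexicographically first maximiser of $|G_t|$ on the ball of radius $R$. It is $\mathcal F_t$-measurable. By rescaling, $|\nabla G_t|\le C_d|G_t(\xi_t^*)|/R$ on the ball of radius $2R$. Moreover, $G_t^{\rm top}=P^{\rm top}\circ A_u^{-t}$. Hence $|\xi-\xi_t^*|\le b+2$ implies
$$|G_t(\xi)|\ge\tfrac12\|G_t\|\ge(2C_d)^{-1}\|A_u\|^{-dt}\|P^{\rm top}\|.\tag{6}$$

Given $\mathcal F_t$, the event $|\gamma_t-\xi_t^*|\le1$ has probability at least a constant $p_0>0$, and it belongs to $\mathcal F_{t+k}$. Consider the times $t=0,k,\dots,(k-1)k$. Except with probability $(1-p_0)^k+Cke^{-ck}$, this event occurs at one of them, and $|r_t|\le1$ at all of them. Then (6) applies to $\xi_t$ and gives
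$$|P(z)|=|G_t(\xi_t)|\ge(2C_d)^{-1}\|A_u\|^{-dk^2}\|P^{\rm top}\|.$$
Take the largest $k$ for which the factor on the right is at least $\kappa$. If there is none, the lemma holds after enlarging $C$. ∎

### B. Proof of Lemma 2

Let $d\ge1$ bound the degrees of the $P_i$. View $F_i$ as a polynomial in $\chi$, and let $f_i(\xi)\ne0$ be the coefficient of one of its monomials of largest degree. Since $\Omega$ is orthogonal, $\|(f_i\circ\Omega^t)^{\rm top}\|$ does not depend on $t$. Lem. 1 therefore gives
$$\mathbb P_{\mathbf C}\big(|f_i(\Omega^tz)|<e^{-\sqrt t}\big)\le C\exp(-ct^{1/4}).\tag{7}$$

The Carbery–Wright inequality [22] states that a polynomial $G$ of degree at most $d$ in a Gaussian vector satisfies $\mathbb P(|G|<\kappa(\mathbb EG^2)^{1/2})\le Cd\,\kappa^{1/d}$, with $C$ universal. Given $\mathcal F_{t-1}$, the vector $x_t^s$ is Gaussian with a fixed non-singular covariance. Translation by its mean does not change coefficients of largest degree. The conditional $L^2$ norm of $F_i(\Omega^tz_{t-1},x_t^s)$ is thus at least $c|f_i(\Omega^tz_{t-1})|$, and
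$$\mathbb P_{\mathbf C}\big(|F_i(\Omega^tz_{t-1},x_t^s)|<e^{-\sqrt t}|f_i(\Omega^tz_{t-1})|\big)\le Ce^{-\sqrt t/d}.\tag{8}$$
Both bounds are summable. With probability at least $1-\eta/2$, none of the events in (7) and (8) occurs after a computable time.

By Chebyshev's inequality, with probability at least $1-\eta/2$ we have $|w_t|\le C(1+t)$ for all $t$. Constants now depend on $\eta$. On this event $|x_t^s|\le C(1+t)$, $|z_t|\le C$ and $|z_t-z|\le Ce^{-ct}$. Since $x^u_t=\Delta^t\Omega^tz_t$, the three numbers
$$\varrho_i^{-t}P_i(x_t),\qquad F_i(\Omega^tz,x_t^s),\qquad F_i(\Omega^tz_{t-1},x_t^s)$$
differ by at most $Ce^{-ct}$. So do $f_i(\Omega^tz)$ and $f_i(\Omega^tz_{t-1})$. After a computable time, the third number has modulus at least $\frac12e^{-2\sqrt t}>Ce^{-ct}$, and all three have the same non-zero sign. ∎

### C. Proof of Lemma 3

Let $\xi$ be generic. Every prefix of $\sigma(\xi)$ is also a prefix of $\sigma(\xi')$ for $\xi'$ near $\xi$. By compactness of $\mathbb T$, the times at which $\Omega^t$ lies in a given neighbourhood of $\mathbb I$ have bounded gaps. Hence every prefix recurs with bounded gaps.

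Choose a non-empty factor $\mathsf v^*$ for which $\phi(\mathsf v^*)\mathbb S$ has the fewest elements. Let $\mathsf a$ be a prefix of $\sigma(\xi)$ ending in $\mathsf v^*$. If $\mathsf{av}$ is a factor, minimality gives $\phi(\mathsf v^*\mathsf v)\mathbb S=\phi(\mathsf v^*)\mathbb S$, and therefore $\phi(\mathsf{av})\mathbb S=\phi(\mathsf a)\mathbb S$.

Choose $H$ so that every factor of length $H$ contains $\mathsf a$. The point $\xi$ is not on the boundary of any of the finitely many sets $\mathbb TU_{\mathsf v}$ with $|\mathsf v|=2H$. By (4), every sufficiently small ball containing $\xi$ satisfies C1.

Choose $\mathsf b$ with $|\mathsf b|\ge|\mathsf a|$ so that $\mathsf{ba}$ is a prefix of $\sigma(\xi)$. Strict sign conditions are open, so there are rational points with $\operatorname{sgn}F(\Omega^j\xi,\chi_{j,s})=s$. Conditions C2 and C3 then hold for small $O$ and $\epsilon$. ∎

### D. Proof of Lemma 4

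Put $\mathcal I=\phi(\mathsf a)\mathbb S$ and
$$\mathbb S_{\mathcal I}:=\{e\in\mathbb S:\ e\mathbb S=\mathcal I\text{ and }e\mathcal I=\mathcal I\}.$$
This set is closed under products.

**Blocks between occurrences of $\mathsf a$.** Let $\xi\in O$ be generic. We claim that every factor $\mathsf v$ of $\sigma(\xi)$ beginning with $\mathsf a$ satisfies $\phi(\mathsf v)\mathbb S=\mathcal I$.

For $|\mathsf v|\le2H$, this follows from (4) and C1, because extending a word can only shrink the set $\phi(\mathsf v)\mathbb S$. A longer $\mathsf v$ contains $\mathsf a$ within its second group of $H$ letters. Write $\mathsf v=\mathsf v'\mathsf v''$, with $\mathsf v''$ starting at that occurrence. By induction on the length,
$$\phi(\mathsf v)\mathbb S=\phi(\mathsf v')\mathcal I=\phi(\mathsf v'\mathsf a)\mathbb S=\mathcal I .$$
The claim implies
$$\mathsf v\text{ begins with }\mathsf a\text{ and }\mathsf{va}\text{ is a factor}\ \Longrightarrow\ \phi(\mathsf v)\in\mathbb S_{\mathcal I}.\tag{9}$$
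Since $O$ contains a generic point, C2 gives $\phi(\mathsf b)\in\mathbb S_{\mathcal I}$.

**Construction of the plan.** Form a graph on $Q$ whose labelled edges are all triples of all elements of $\mathbb S_{\mathcal I}$. For a bottom strongly connected component $\mathcal B$, let $k(\mathcal B)$ be its largest edge label.

For each $q$, take a non-empty path from $q$ into a bottom component. If $q$ already lies in one, say $\mathcal B$, let the path use an edge labelled $k(\mathcal B)$. This path gives a triple of some $e\in\mathbb S_{\mathcal I}$.

Some power $e^j$ is idempotent. As $\phi(\mathsf b)\in\mathcal I=e^j\mathbb S$, we have
$$\phi(\mathsf b)=e^j\phi(\mathsf b)=e\,e',\qquad e':=e^{j-1}\phi(\mathsf b)\in\mathbb S_{\mathcal I}.$$
Extend the triple by any outgoing triple of $e'$. The result is a triple of $\phi(\mathsf b)$ from $q$ into a bottom component, with label $k(\mathcal B)$ if $q\in\mathcal B$. Let $\bar s(q)$ be a sequence of sign vectors producing it.

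**Verification.** Suppose the plan is realised at $t\ge N_0$. By C3 and (3), the automaton reads $\bar s(q_{t-1})$, so $q_{t+|\mathsf b|-1}$ lies in a bottom component $\mathcal B$. Put $k^*=k(\mathcal B)$.

By C2, $\mathsf a$ occurs in $\sigma(z)$ at position $t+|\mathsf b|$. Let $t'\ge t+|\mathsf{ba}|$ be any later occurrence. By (3) and (9), the run over $[t+|\mathsf b|,t')$ is an edge of the graph. It therefore ends in $\mathcal B$ and sees no priority above $k^*$. Such $t'$ are unbounded, which proves the first statement.

A realisation at $t'\ge t+|\mathsf{ba}|$ is one of these occurrences, by C2. It starts from $\mathcal B$, so it produces $k^*$. ∎

### E. Proof of Lemma 5

Stability of $A_s$ and A2 give $\mathbb E|x_t^s|\le C$. The set of times with $\|\Omega^t-\mathbb I\|<\epsilon$ is infinite and decidable. Select $2k$ such times after $t_0$, more than $|\mathsf b|$ apart.

Call a selected time $t$ *favourable* if $|x^s_{t-1}|\le R$. The expected number of unfavourable times is at most $2kC/R$. Hence at least $k$ times are favourable, except with probability $2C/R$.

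At a favourable time, realisation requires $|\mathsf b|$ successive Gaussian steps to land in prescribed balls. Each step has a fixed non-singular covariance. Its mean is bounded as long as the previous steps succeeded. The conditional probability of realisation is thus at least a computable $p_R>0$.

The probability of no realisation is at most $2C/R+(1-p_R)^k$. Choose $R$ first and then $k$. ∎

### F. Proof of Theorem 2

Apply Thm. 1 with $\eta/4$. It remains to maximise, within $\eta/2$, the probability that $\max_{N\le t\le N'}\pi(q_t)$ is even. We recall the standard bounded-horizon argument [2], [4].

A finite monitor $o$ records the time, the automaton location and this maximum. Let $V_0$ indicate that the maximum is even. The value functions satisfy
$$V_{k+1}(x,o)=\max_{u\in\mathbb U}\int V_k\big(x',o^+(o,\mathsf L(x'))\big)\,\mathcal N(dx'\mid Ax+Bu,B_wB_w^T).$$
The integrand lies in $[0,1]$. By A1, the integral is therefore Lipschitz in $(x,u)$ with a computable constant.

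By induction, each $V_k$ is computable. To evaluate the integral, truncate it to a box and sum over a grid of cubes. The cubes on which $\mathsf L$ is not constant can be identified, and their total volume tends to zero. The maximum is approximated over a finite net of $\mathbb U$.

Finally, choose a box that contains $x_0,\dots,x_{N'}$ with high probability under every strategy, and tabulate approximate maximisers on a grid of this box. The errors add over $N'$ steps and can be made as small as required. ∎

### G. Proof of Proposition 1

We write $\|\cdot\|$ for the largest modulus of an entry. Constants may depend on the machine.

**The regions.** For $a,b\in\mathbb C$, write $a\lhd b$ if $|\operatorname{Re}a|+|\operatorname{Im}a|\le\max(|\operatorname{Re}b|,|\operatorname{Im}b|)$. This relation is a finite union of rational polyhedra, and
$$2|a|\le|b|\ \Longrightarrow\ a\lhd b\ \Longrightarrow\ |a|\le|b|.\tag{10}$$
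Fix finitely many rational sectors of opening at most $60^\circ$, such that any two directions within $20^\circ$ share a sector.

Split $\mathbf p$ into a *clock* $\rho\in\mathbb C$, with velocity $\nu$, and three *registers* $Y^i=(\theta^i,\mu^i,y^i)\in\mathbb C\times\mathbb C\times\mathbb C^3$, indexed modulo 3. A register represents the configuration $y/\mu$, and $\theta$ is its deadline.

Write $y=(y_0,y_1,y_2)$. A register passes the test for location $\ell$ if $4(y_0-\ell\mu)\lhd\mu$. It passes the zero test for counter $j$ if $4y_j\lhd\mu$, and the positivity test if $\mu\lhd3y_j$.

Put $\alpha=2^{14}$ and $\beta=2^{12}$. *Mode* $i$ is the set of states satisfying:

- **S1.** $72\lhd\nu$, and $\rho$ and $\nu$ share a sector.
- **S2.** Every entry of the velocities of $Y^i$ and $Y^{i+1}$ is $\lhd\,\nu$.
- **S3.** $10\rho\lhd\theta^i\lhd80\beta\rho$.
- **S4.** For some instruction, $Y^i$ passes its tests, $Y^{i+1}$ passes the test for its target location, and every entry of $Y^{i+1}-\big(\beta\theta^i,\alpha\mu^i,\alpha(y^i+\mu^iD)\big)$ is $\lhd\,\rho$.

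Let $\mathsf{safe}$ be the union of the three modes. Define $\mathsf{goal}$ in the same way, using only instructions between accepting locations.

**The initial state.** Let $m$ be a large integer. Each requirement on $m$ below is computable from $\kappa_0$ and $\eta$. Along a computation $\kappa_0,\kappa_1,\dots$, put
$$\bar Y_k=\big(30\beta^{m+k+1},\ \alpha^{m+k},\ \alpha^{m+k}\kappa_k\big).$$
Start with $\rho_0=\beta^m$ and $\nu_0=\frac32 16^m$, and with the registers at rest at $\bar Y_0$, $\bar Y_1$ and $0$.

From now on, multiply the state at time $t$ by $\lambda^{-t}$. This turns (5) into the double integrator and preserves the law of the noise. It also preserves the moduli in (10) and the angle in S1. Inputs with $\|u\|\le1$ remain admissible.

**Proof of the first statement.** For even $L$, the noise-free double integrator can be steered from $(\mathbf p,\mathbf v)$ to zero in $L$ steps with
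$$\|u\|\le C\big(\|\mathbf p\|/L^2+\|\mathbf v\|/L\big).\tag{11}$$
Indeed, with $h=L/2$, apply $u'=-(\mathbf p+\frac{3h+1}2\mathbf v)/h^2$ for $h$ steps, and then $-\mathbf v/h-u'$ for $h$ steps.

Put $T_k=256^{m+k}$ and $\bar t=t+T_0$. Phase $k$ consists of the times with $T_k\le\bar t<T_{k+1}$. We first define a noise-free reference trajectory. Its clock has velocity $\frac32\bar t^{1/2}$, and so has position $\bar t^{3/2}+O(\bar t^{1/2})$. In phase $k$, registers $k$ and $k+1$ rest at $\bar Y_k$ and $\bar Y_{k+1}$, while the third moves from rest to rest at $\bar Y_{k+2}$.

By (11), the register inputs are at most $C(1+\|\kappa_0\|+k)4^{-m-k}$. For large $m$, all reference inputs have norm at most $\frac12$.

To reject the noise, cut phase $k$ into blocks of length $L=2^{m+k}$. In each block, add the input (11) that cancels the deviation present at its start. The deviation at the end of a block is then due only to the noise in that block.

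Suppose that all partial sums of the noise within each block have norm at most $L^{3/4}$. Each block then ends with a velocity deviation of at most $L^{3/4}$ and a position deviation of at most $2L^{7/4}$. The added inputs are at most $CL^{-1/4}\le\frac12$. The deviation is at most $CL^2\le C\bar t^{1/4}$ at all times.

This supposition fails in phase $k$ with probability at most $CL^9e^{-c\sqrt L}$. The sum over $k$ is below $\eta$ for large $m$. After a failure, apply the zero input.

On the reference trajectory, the tests and updates of S4 are exact, and the deadline of register $k$ lies between $30\bar t^{3/2}$ and $30\beta\bar t^{3/2}$ during phase $k$. As $m\to\infty$, the deviation $C\bar t^{1/4}$ becomes uniformly small relative to $\nu$, $\rho$ and the entries $\mu$ of the two resting registers. By (10), the execution is in mode $k$ throughout phase $k$. It is in $\mathsf{goal}$ if $\kappa_k$ and $\kappa_{k+1}$ are both accepting.

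**Proof of the second statement.** Put $W_t=\sum_{j<t}|w_j|$ and $V_t=\sum_{j<t}|\nu_j|$. Since $\mathbb E|w_j|\le8$, Gaussian concentration shows that $e^{W_t-9t}$ is a supermartingale. With probability at least $1-\eta$, we thus have $W_t\le\log(1/\eta)+9t$ for all $t$.

Work on this event, take $\rho_0\ge4\log(1/\eta)$, and consider only times before the execution leaves $\mathsf{safe}$. Condition S1 gives $V_t\ge72t$ and $|\rho_{t+1}|\ge|\rho_t|+\frac12|\nu_t|-|w_t|$. As $W_t\le\frac14(\rho_0+\frac12V_t)$, it follows that
$$V_t+W_t\le3|\rho_t|,\qquad|\rho_t|\ge27t,\qquad|\rho_j|\le\tfrac43|\rho_t|\quad(j\le t).\tag{12}$$

Choose a mode $i_t$ containing $x_t$. Whenever $x_t\in\mathsf{goal}$, choose one that witnesses this. In mode $i$, conditions S3 and S4 give
$$|\theta^i|\ge10|\rho|,\qquad|\theta^{i+1}|\ge(10\beta-1)|\rho|.\tag{13}$$
In particular $i_0=0$, because the third register starts at zero.

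Put $t_0=0$, and let $t_{k+1}$ be the first time after $t_k$ with $i_t\equiv k+1$. Epoch $k$ is $[t_k,t_{k+1})$. Let $Y_{(k)}=(\theta_{(k)},\mu_{(k)},y_{(k)})$ be the content of register $k$ at time $t_k$.

During epoch $k$ the mode is $k$ or $k-1$, so S2 applies to register $k$ throughout. By (12), it moves by at most $3|\rho_t|$. Together with (13), this gives
$$|\rho_t|\le|\theta_{(k)}|/7,\qquad\|Y_t^k-Y_{(k)}\|\le|\theta_{(k)}|/2\tag{14}$$
during the epoch. By (12), every epoch is finite.

*An epoch cannot end from mode $k-1$.* Let $t'=t_{k+1}$ and $t=t'-1$, and suppose $i_t\equiv k-1$. Then S4, (14), S3 and (12) yield
$$\beta|\theta_t^{k-1}|\le2|\theta_{(k)}|\le160\beta|\rho_{t_k}|\le214\beta|\rho_{t'}|.$$
By S2 and (12), $|\theta_{t'}^{k-1}|\le217|\rho_{t'}|$. This contradicts (13) in mode $k+1$, because $k+2\equiv k-1$.

*Decoding.* Hence S4 holds at time $t$ between registers $k$ and $k+1$, for an instruction with some vector $D_k$. In particular, $|\theta_t^{k+1}|\le2\beta|\theta_{(k)}|$. In the next step, register $k+1$ moves by at most $3|\rho_{t'}|\le\frac3{10}|\theta_{(k+1)}|$. Therefore $|\theta_{(k+1)}|\le3\beta|\theta_{(k)}|$. With (14),
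$$|\mu_{(k+1)}-\alpha\mu_{(k)}|+\|y_{(k+1)}-\alpha(y_{(k)}+\mu_{(k)}D_k)\|\le C(3\beta)^k|\theta_{(0)}|.$$

Define $\kappa_{k+1}=\kappa_k+D_k$, so that $\|\kappa_k\|\le\|\kappa_0\|+Ck$. Since $3\beta/\alpha=\frac34$, summation gives
$$|\alpha^{-k}\mu_{(k)}-\mu_{(0)}|+\alpha^{-k}\|y_{(k)}-\mu_{(k)}\kappa_k\|\le C(1+\|\kappa_0\|)|\theta_{(0)}|.$$
Now $\theta_{(0)}/\mu_{(0)}=30\beta4^{-m}$. For large $m$, this bound and (14) show that register $k$ satisfies $\mu\ne0$ and $\|y/\mu-\kappa_k\|<\frac1{10}$ throughout epoch $k$.

Every test that this register passes during the epoch is therefore true of $\kappa_k$. Hence $\kappa_0,\kappa_1,\dots$ is a computation. A visit to $\mathsf{goal}$ during epoch $k$, in either mode, shows that $\kappa_k$ is accepting. Since all epochs are finite, the three implications follow. ∎

### H. Proof of Theorem 4

Let $x=(a,b,\zeta)\in\mathbb C^3\times\mathbb C^3\times\mathbb C^2$, with $x_0=0$ and
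$$a_{t+1}=w_t^a,\qquad b_{t+1}=a_t+w_t^b,\qquad\zeta_{t+1}=w_t^\zeta .$$
Divide each entry of $a$ and $b$ by its modulus to obtain $\hat a$ and $\hat b$. For $\kappa\in\mathbb Z^3$, write $\hat a^\kappa=\prod_j\hat a_j^{\kappa_j}$.

The pairs $(\hat a_t,\hat b_{t+1})$, $t\ge1$, are independent of each other and of $\hat b_1$, which is uniform. Rotation invariance in each entry gives
$$\mathbb E\big[\hat a_t^{\kappa}\,\hat b_{t+1}^{-\kappa'}\big]=m_\kappa\mathbf 1_{\kappa=\kappa'},\qquad m_0=1.\tag{15}$$
Every $m_\kappa$ is positive. Indeed, given the moduli, each angle difference $\vartheta$ has density proportional to $e^{r\cos\vartheta}$ with $r>0$. Expanding the exponential shows that all its Fourier coefficients are positive.

Take a machine with $n_I$ instructions and two configurations $\kappa_0$ and $\kappa_h$. It is undecidable whether $\kappa_h$ is reachable from $\kappa_0$ [18]. Define
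$$f(\hat b,\hat a)=\hat a^{\kappa_0}+\sum_{\kappa\to\kappa'}2^{-\|\kappa\|_1}\hat b^{-\kappa}\hat a^{\kappa'},$$
where the sum runs over all transitions of the machine. Each instruction contributes a monomial times at most two geometric series. Thus $f$ is a computable rational function, and $|f|\le n_I+1$. The functions
$$g_{\sf s}=\frac14+\frac{\operatorname{Re}f}{4(n_I+1)},\qquad g_{\sf g}=\frac14-\frac14\operatorname{Re}\hat b^{-\kappa_h}$$
take values in $[0,\frac12]$.

Let $\upsilon$ be the squared modulus of the first entry of $\zeta$, divided by $|\zeta|^2$. At times $t\ge1$ these variables are uniform on $[0,1]$, and independent of each other and of $(a,b)$. Define the disjoint semialgebraic regions
$$\mathsf{safe}=\{\upsilon<g_{\sf s}\},\qquad\mathsf{goal}=\{\upsilon>1-g_{\sf g}\}.$$
States with a vanishing entry, including $x_0$, are placed in $\mathsf{safe}$ only. Then
$$\mathbb P(\boldsymbol\omega\vDash\mathsf{safe}\,\mathsf U\,\mathsf{goal})=\sum_{t\ge1}\mathbb E\Big[g_{\sf g}(\hat b_t)\prod_{j=1}^{t-1}g_{\sf s}(\hat b_j,\hat a_j)\Big].$$

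Expand $g_{\sf s}$ in its absolutely convergent Fourier series. The coefficient of $\hat b^{-\kappa}\hat a^{\kappa'}$ is non-negative. It is positive exactly when $(\kappa,\kappa')$ is $(0,0)$, $\pm(0,\kappa_0)$, a machine transition, or the negative of one.

By (15), the only terms that survive the expectation are paths from $0$ along these pairs. Each has a positive weight, multiplied by the coefficient of $g_{\sf g}$ at its endpoint. That coefficient is $\frac14$ at $0$, $-\frac18$ at $\pm\kappa_h$, and zero elsewhere.

Locations are numbered from 1, so a path that leaves $0$ never returns and never changes sign. The paths that stay at $0$ contribute $\sum_{t\ge1}4^{-t}=\frac13$. All other non-zero contributions are negative, and one exists exactly when $\kappa_h$ is reachable. The probability is therefore at least $\frac13$ if and only if $\kappa_h$ is unreachable. ∎
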